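\documentclass[reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\J}{\mathcal{J}}
\newcommand{\ub}{\overline{u}}
\newcommand{\Uad}{U_{a,b}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title[Stability of sparse controls for the VCHE]{A short proof of stability for sparse optimal controls of the viscous Camassa--Holm equations under a second-order condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49K40, 49K20, 76D55, 35Q35}
\keywords{Viscous Camassa--Holm equations, sparse control, second-order conditions, stability}

\begin{abstract}
We give a short proof of Giang's stability theorem for sparse optimal control of the three-dimensional viscous Camassa--Holm equations, with box constraints, a positive Tikhonov parameter and a $C^2$ state cost whose integrand is Lipschitz on bounded sets. If a local minimizer of the non-sparse problem satisfies the second-order sufficient condition, then for a small sparsity parameter $\kappa$ the sparse problem has local minimizers near it, and all of these lie within $L^2$-distance $O(\kappa)$ of it. One inequality, used twice, treats the three sparsity terms together and improves the rate $\kappa^{2/3}$ previously stated for one of them. No adjoint equation, subdifferential or quadratic growth condition is used.
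\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$ and a bounded domain $\Omega\subset\mathbb{R}^3$ of class $C^3$, and put $Q=\Omega\times(0,T)$. This note concerns the cost
\[
\int_0^T g(t,y(t))\,dt+\frac{\gamma}{2}\iint_Q|u(x,t)|^2\,dxdt+\kappa j(u),\qquad \gamma>0,\quad \kappa\ge0,
\]
where $g$ satisfies assumption $(\mathbf{A})$ of Section 2 and $j$ is one of the norms
\[
j_1(u)=\|u\|_{L^1(Q)^3},\quad j_2(u)=\|u\|_{L^2(0,T;L^1(\Omega)^3)},\quad j_3(u)=\|u\|_{L^1(\Omega;L^2(0,T)^3)}.
\]
The control $u$ determines the velocity $y$ through the viscous Camassa--Holm equations
\begin{equation}\label{vche}
\begin{cases}
\partial_t(y-\alpha^2\Delta y)+\nu(Ay-\alpha^2\Delta Ay)+\nabla p\\
\hspace{70pt}=y\times\bigl(\nabla\times(y-\alpha^2\Delta y)\bigr)+u&\text{in }Q,\\
\nabla\cdot y=0&\text{in }Q,\\
y=Ay=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega.
\end{cases}
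\end{equation}
Here $\alpha,\nu>0$, $A$ is the Stokes operator and $y_0\in D(A)$. Given real numbers $a_i\le0<b_i$, the cost is minimized over
\[
\Uad=\{u\in L^2(Q)^3:\ a_i\le u_i\le b_i\text{ a.e. in }Q,\ i=1,2,3\}.
\]
We call this problem $(\mathbf{P}_\kappa)$, and write $(\mathbf{P})$ for the non-sparse case $\kappa=0$.

System \eqref{vche} is also known as the Navier--Stokes-$\alpha$ model. Its global well-posedness was proved in \cite{FHT} for periodic flows and in \cite{CPS,MS} for bounded domains, and its distributed control was studied in \cite{MOV,VO}. Penalties of $L^1$ type make optimal controls vanish on part of the domain; see \cite{Stadler,CHW12} for elliptic problems and \cite{CHW17} for the three norms above.

Giang \cite{Giang} studied $(\mathbf{P}_\kappa)$ and its behavior as $\kappa\to0$. The stability theorem \cite[Theorem 6.3]{Giang} concerns a strict local minimizer $\ub$ of $(\mathbf{P})$ and a family of local minimizers $\ub_\kappa$ of $(\mathbf{P}_\kappa)$ converging to it. Under the second-order sufficient condition at $\ub$, it bounds $\|\ub_\kappa-\ub\|_{L^2(Q)^3}$ by $C\kappa$ for $j_1$ and $j_3$, and by $C\kappa^{2/3}$ for $j_2$. The proof constructs the adjoint state, obtains strong convergence from projection formulas, shows by a weak limit argument that $\ub_\kappa-\ub$ is an almost critical direction, and then estimates each $j_k$ separately. The other known route to such rates first derives quadratic growth from the second-order condition and then compares values of the cost, as in Bonnans and Shapiro \cite[Proposition 4.32]{BS}; it would also give the linear rate for $j_2$. For semilinear elliptic equations and the $L^1$ penalty, Nhu and Sang \cite[Theorem 10]{NS} had already proved the rate $O(\kappa)$ under quadratic growth.

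Our proof has none of these intermediate stages. We move a local minimizer of $(\mathbf{P}_\kappa)$ slightly towards $\ub$ and obtain a single inequality, \eqref{key} below. Its first use shows that the second-order condition applies to the displacement, and its second use gives the rate $O(\kappa)$. The existence and convergence of the local minimizers are then deduced from the rate. The result, Theorem \ref{main}, holds for all three norms and for every local minimizer in a fixed ball around $\ub$. It does not need convexity of $g$, and its constants depend on $\ub$ only through the two constants of the second-order condition. Testing optimality in the direction of $\ub$ is itself a standard device: it is used to show that stationary points are isolated \cite{CT} and in the study of strong metric subregularity, surveyed in \cite{OV}.

Section 2 derives what we need about \eqref{vche} from textbook linear theory, so that no result of \cite{Giang} is assumed. Section 3 states the optimality conditions and checks that the two forms of the second-order condition in \cite{Giang} agree. The stability theorem is proved in Section 4.

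\section{Preliminaries}

\subsection{Function spaces and the nonlinear term}

Let $H$ and $V$ be the closures of the divergence-free fields of $C_0^\infty(\Omega)^3$ in $L^2(\Omega)^3$ and $H_0^1(\Omega)^3$, respectively. We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of $L^2(\Omega)^3$, and $(\cdot,\cdot)_Q$ and $\|\cdot\|_Q$ for those of $L^2(Q)^3$. The norm of $V$ is $\|w\|=|\nabla w|$, and $\langle\cdot,\cdot\rangle$ is the pairing of $V'$ with $V$. The letter $c$ denotes constants that may change from line to line.

The Stokes operator $A:V\to V'$ is given by $\langle Ay,w\rangle=(\nabla y,\nabla w)$. Its domain in $H$ is $D(A)=H^2(\Omega)^3\cap V$, on which $|Ay|$ is equivalent to the $H^2$-norm. The symmetric operator $M=I+\alpha^2A$ maps $V$, $D(A)$ and $D(A^{3/2})$ isomorphically onto $V'$, $H$ and $V$. Hence it is an isomorphism from $Y$ onto $W$, where
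\begin{align*}
Y&=\{y\in L^2(0,T;D(A^{3/2})):\ y_t\in L^2(0,T;V)\},\\
W&=\{m\in L^2(0,T;V):\ m_t\in L^2(0,T;V')\}.
\end{align*}
Put $Z=L^2(0,T;V')\times H$. We use two classical facts.
\begin{itemize}
\item[(F1)] $W$ embeds continuously in $C([0,T];H)$ and compactly in $L^2(0,T;H)$, and $\frac{d}{dt}(m,z)=\langle m_t,z\rangle+\langle z_t,m\rangle$ for $m,z\in W$; see \cite[Chapter III, Lemma 1.2 and Theorem 2.1]{Temam}.
\item[(F2)] If $K\in C([0,T];\mathcal{L}(H,V'))$, then $z\mapsto(z_t+\nu Az+Kz,\,z(0))$ is an isomorphism from $W$ onto $Z$. This is Lions' theorem \cite[Chapter III, Theorem 1.2]{Lions}, which applies because $\langle\nu Az+K(t)z,z\rangle\ge\frac{\nu}{2}\|z\|^2-c|z|^2$.
\end{itemize}
By (F1), $Y$ embeds continuously in $C([0,T];V)$ and compactly in $L^2(0,T;V)$.

We work with the momentum $m=My$. Define a bilinear map $N:H\times H\to V'$ by
\[
\langle N(m,z),w\rangle=\bigl((w\cdot\nabla)y-(y\cdot\nabla)w,\,z\bigr),\qquad y=M^{-1}m,\quad w\in V.
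\]
For $z\in V$, integration by parts turns the right-hand side into $-(y\times(\nabla\times z),w)$. The Sobolev inequalities give $\|w\|_{L^6}\le c\|w\|$ and $\|\nabla y\|_{L^3}+\|y\|_{L^\infty}\le c|m|$. H\"older's inequality and the choice $w=y$ therefore yield, respectively,
\begin{equation}\label{N}
\|N(m,z)\|_{V'}\le c|m|\,|z|,\qquad \langle N(m,z),M^{-1}m\rangle=0.
\end{equation}

\subsection{Weak solutions and the control-to-state mapping}

A control $u\in L^2(Q)^3$ defines an element of $L^2(0,T;V')$ through the $L^2$ scalar product.

\begin{definition}\label{weak}
A weak solution of \eqref{vche} is a function $y\in Y$ such that $m=My$ satisfies
\[
m_t+\nu Am+N(m,m)=u\quad\text{in }L^2(0,T;V'),\qquad m(0)=My_0.
\]
\end{definition}

This is the equation of \cite[Definition 2.1]{Giang}, with the conditions $y=Ay=0$ encoded by the space $D(A^{3/2})$. A solution in the sense of that definition is also one in ours. Existence, uniqueness and differentiability are known; see \cite{CPS} and \cite[Section 2]{Giang}. We prove them together, by combining the usual energy estimates \cite{FHT} with the inverse function theorem, in a way familiar from the Navier--Stokes equations \cite{Fursikov}.

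\begin{lemma}\label{state}
For each $u\in L^2(Q)^3$, problem \eqref{vche} has exactly one weak solution $S(u)$. The map $S:L^2(Q)^3\to Y$ is of class $C^\infty$ and bounded on bounded sets. If $u_n\rightharpoonup u$, then $S(u_n)\rightharpoonup S(u)$ in $Y$ and $S'(u_n)\to S'(u)$ in operator norm.
\end{lemma}

\begin{proof}
The map $E:W\to Z$, $E(m)=(m_t+\nu Am+N(m,m),\,m(0))$, is a continuous polynomial of degree two. Its derivative
\[
E'(m)z=\bigl(z_t+\nu Az+N(m,z)+N(z,m),\,z(0)\bigr)
\]
is an isomorphism by (F2). Bilinearity, \eqref{N} and (F1) give
\begin{gather}
E(m_1)-E(m_2)=E'\Bigl(\frac{m_1+m_2}{2}\Bigr)(m_1-m_2),\label{mid}\\
\|E'(m_1)-E'(m_2)\|_{\op}\le c\|m_1-m_2\|_{L^2(0,T;H)}.\label{lip}
\end{gather}
By \eqref{mid}, $E$ is injective. By the inverse function theorem, it is a $C^\infty$ diffeomorphism onto an open subset of $Z$.

Let $E(m)=(f,m_0)$ range over a bounded set. Testing with $y=M^{-1}m$ and with $m$, and using \eqref{N} and Young's inequality, we find
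\begin{align*}
\frac{d}{dt}\bigl(|y|^2+\alpha^2\|y\|^2\bigr)+2\nu\alpha^2|Ay|^2&\le c\|f\|_{V'}^2,\\
\frac{d}{dt}|m|^2+\nu\|m\|^2&\le c\|f\|_{V'}^2+c|m|^2\,|m|^2.
\end{align*}
Since $|m|\le c|Ay|$, the first inequality bounds $\int_0^T|m|^2dt$. Gronwall's lemma applied to the second then bounds $m$ in $L^\infty(0,T;H)\cap L^2(0,T;V)$, and the equation bounds $m_t$ in $L^2(0,T;V')$. So $m$ stays bounded in $W$.

Now suppose $E(m_n)\rightharpoonup\xi$ in $Z$. Along a subsequence, $m_n$ converges to some $m$ weakly in $W$, hence strongly in $L^2(0,T;H)$. By \eqref{mid} and \eqref{lip},
\[
E(m_n)-E(m)=E'(m)(m_n-m)+o(1)\rightharpoonup0,
\]
so $\xi=E(m)$. The range of $E$ is thus closed as well as open, and equals $Z$. Since $\xi$ determines $m$, the whole sequence converges weakly to $m$, and $E'(m_n)\to E'(m)$ by \eqref{lip}. The lemma now follows from
\[
S(u)=M^{-1}E^{-1}(u,My_0),\qquad S'(u)v=M^{-1}E'(MS(u))^{-1}(v,0).\qedhere
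\]
\end{proof}

\subsection{Assumptions on the objective functional}

Throughout, the function $g:[0,T]\times V\to\mathbb{R}$ is subject to the following hypothesis.
\begin{itemize}
\item[$(\mathbf{A})$] $g(t,\cdot)$ is Lipschitz on bounded subsets of $V$, uniformly in $t$, and the functional $G(y)=\int_0^Tg(t,y(t))\,dt$ is well defined and of class $C^2$ on $Y$.
\end{itemize}
Set
\[
F=G\circ S,\qquad \J(u)=F(u)+\frac{\gamma}{2}\|u\|_Q^2,\qquad \J_\kappa=\J+\kappa j.
\]
Then $(\mathbf{P}_\kappa)$ is the problem of minimizing $\J_\kappa$ over $\Uad$. Local minimizers are always meant in the norm of $L^2(Q)^3$.

\begin{remark}
Assumption (A1) of \cite{Giang} asks for the same Lipschitz bound, and for $g$ to be twice continuously differentiable in $y$, nonnegative and strictly convex. We drop the last two conditions. We state differentiability for $G$ because some control in $t$ is needed to differentiate under the integral sign, as is done in \cite{Giang}. Continuity of $g$, $g_y'$ and $g_{yy}''$ on $[0,T]\times V$ is enough, since each $y\in Y$ has a compact graph in $[0,T]\times V$. This part of $(\mathbf{A})$ serves only to make $\J$ of class $C^2$, which the proof in \cite{Giang} also uses.
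\end{remark}

\begin{lemma}\label{cost}
$F$ and $\J$ are of class $C^2$ on $L^2(Q)^3$. If $u_n\rightharpoonup u$, then
\[
F(u_n)\to F(u)\qquad\text{and}\qquad F'(u_n)(u_n-u)\to0.
\]
\end{lemma}

\begin{proof}
The first claim is the chain rule. By $(\mathbf{A})$ and Lemma \ref{state}, on each open ball of $L^2(Q)^3$ we have $|F(w_1)-F(w_2)|\le c\|S(w_1)-S(w_2)\|_{L^2(0,T;V)}$. Taking difference quotients gives $|F'(w)v|\le c\|S'(w)v\|_{L^2(0,T;V)}$ for $w$ in that ball and all $v$. By Lemma \ref{state}, both $S(u_n)-S(u)$ and $S'(u_n)(u_n-u)$ tend to zero weakly in $Y$, hence strongly in $L^2(0,T;V)$.
\end{proof}

Each $j\in\{j_1,j_2,j_3\}$ is convex, and the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{L}
|j(u)-j(w)|\le j(u-w)\le L\|u-w\|_Q,\qquad L:=\bigl(3\operatorname{vol}(\Omega)\max\{1,T\}\bigr)^{1/2}.
\end{equation}
The factor $3$ covers both conventions for vector fields: using the Euclidean norm, or summing over the components. The proof of Theorem \ref{main} uses nothing else about $j$.

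\section{First- and second-order optimality conditions}

Call $\ub\in\Uad$ \emph{stationary} if
\begin{equation}\label{vi}
\J'(\ub)(u-\ub)\ge0\qquad\text{for all }u\in\Uad.
\end{equation}
Since $\Uad$ is convex, every local minimizer of $(\mathbf{P})$ is stationary. Let $\mathcal{T}(\ub)$ be the closed convex cone of all $v\in L^2(Q)^3$ such that, for $i=1,2,3$, we have $v_i\ge0$ a.e. on $\{\ub_i=a_i\}$ and $v_i\le0$ a.e. on $\{\ub_i=b_i\}$. It contains $\Uad-\ub$. The second-order sufficient condition appears in \cite[Section 6]{Giang} in two forms:
\begin{align*}
(\mathbf{SSC}_0)\quad&\J''(\ub)v^2>0&&\text{if }v\in\mathcal{T}(\ub)\setminus\{0\}\text{ and }\J'(\ub)v=0;\\
(\mathbf{SSC})\quad&\J''(\ub)v^2\ge\mu\|v\|_Q^2&&\text{if }v\in\mathcal{T}(\ub)\text{ and }\J'(\ub)v\le\eta\|v\|_Q,
\end{align*}
the second with some constants $\mu,\eta>0$.

Both the proof in \cite{Giang} and ours start from $(\mathbf{SSC})$. The next proposition is included only so that either form may be assumed. Such equivalences are standard; see \cite{CHW12,CT} and \cite[Theorem 5.2]{Giang}. We avoid computing $F''$ by adapting the classical proof that a compact map has a compact derivative.

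\begin{proposition}\label{equiv}
At a stationary point $\ub$, condition $(\mathbf{SSC}_0)$ holds if and only if $(\mathbf{SSC})$ holds for some $\mu,\eta>0$.
\end{proposition}

\begin{proof}
Clearly $(\mathbf{SSC})$ implies $(\mathbf{SSC}_0)$. For the converse we make two observations. First, $\J'(\ub)v\ge0$ for $v\in\mathcal{T}(\ub)$. This follows from \eqref{vi}, because the pointwise truncations $n(\operatorname{Proj}_{\Uad}(\ub+v/n)-\ub)$ tend to $v$ by dominated convergence. Second, Taylor's formula gives
\[
F''(\ub)v^2=\lim_{s\to0}\frac{2}{s^2}\bigl[F(\ub+sv)-F(\ub)-sF'(\ub)v\bigr]\qquad\text{uniformly for }\|v\|_Q\le1.
\]
By Lemma \ref{cost}, each quotient is weakly sequentially continuous in $v$. So is their uniform limit on the unit ball.

If $(\mathbf{SSC})$ fails for all $\mu,\eta$, there are unit vectors $v_n\in\mathcal{T}(\ub)$ with $\J'(\ub)v_n\le1/n$ and $F''(\ub)v_n^2+\gamma<1/n$. A subsequence converges weakly to some $v\in\mathcal{T}(\ub)$ with $\|v\|_Q\le1$. By the two observations, $\J'(\ub)v=0$ and $F''(\ub)v^2\le-\gamma$. Hence $v\ne0$ and $\J''(\ub)v^2\le-\gamma+\gamma\|v\|_Q^2\le0$, so $(\mathbf{SSC}_0)$ fails.
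\end{proof}

\section{Stability of the optimal controls}

\begin{theorem}\label{main}
Assume $(\mathbf{A})$ and let $\mu,\eta>0$. There is $r>0$, depending only on $\mu$, $\eta$ and the data of $(\mathbf{P})$, with the following property. Let $\ub$ be a local minimizer of $(\mathbf{P})$, or merely a stationary point, that satisfies $(\mathbf{SSC})$ with constants $\mu,\eta$. Let $j\in\{j_1,j_2,j_3\}$ and $0<\kappa<\varepsilon:=\mu r/(2L)$. Then $(\mathbf{P}_\kappa)$ has a local minimizer $\ub_\kappa$ with $\|\ub_\kappa-\ub\|_Q\le r$, and every such local minimizer satisfies
\begin{equation}\label{rate}
\|\ub_\kappa-\ub\|_{L^2(Q)^3}\le\frac{2L}{\mu}\,\kappa.
\end{equation}
\end{theorem}

The radius comes from the next lemma. For a single $\ub$ the lemma is just the continuity of $\J''$; its purpose is to make $r$ independent of $\ub$.

\begin{lemma}\label{radius}
For all $\mu,\eta>0$ there is $r>0$ such that, whenever $\ub$ is stationary and $\|u-\ub\|_Q\le r$,
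\begin{equation}\label{r}
\|\J''(u)-\J''(\ub)\|_{\op}\le\frac{\mu}{2}\qquad\text{and}\qquad\bigl(\mu+\|\J''(\ub)\|_{\op}\bigr)r\le\eta.
\end{equation}
\end{lemma}

\begin{proof}
Since $\J''$ is continuous, it suffices to show that the closed set of stationary points is compact. Any sequence of stationary points has a subsequence $u_n\rightharpoonup u\in\Uad$. The inequality $\J'(u_n)(u_n-u)\le0$ can be written as
\[
\gamma\|u_n-u\|_Q^2\le-F'(u_n)(u_n-u)-\gamma(u,u_n-u)_Q,
\]
and the right-hand side tends to zero by Lemma \ref{cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $r$ from Lemma \ref{radius} and put
\[
B=\{u\in\Uad:\ \|u-\ub\|_Q\le r\}.
\]
Let $u$ be any local minimizer of $\J_\kappa$ on $B$, and write $v=u-\ub\in\mathcal{T}(\ub)$ and $d=\|v\|_Q$. For small $s>0$ we have $u-sv\in B$, so minimality and \eqref{L} give
\[
\J(u)-\J(u-sv)\le\kappa\bigl(j(u-sv)-j(u)\bigr)\le\kappa Lsd.
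\]
Thus $\J'(u)v\le\kappa Ld$. By the mean value theorem, $\J'(u)v=\J'(\ub)v+\J''(\ub+\theta v)v^2$ for some $\theta\in(0,1)$. With \eqref{r}, we obtain
\begin{equation}\label{key}
\J'(\ub)v+\J''(\ub)v^2\le\kappa Ld+\frac{\mu}{2}d^2.
\end{equation}

We use this inequality twice. Since $\kappa L<\mu r/2$ and $d\le r$, it gives
\[
\J'(\ub)v\le\bigl(\mu+\|\J''(\ub)\|_{\op}\bigr)rd\le\eta d.
\]
So $(\mathbf{SSC})$ applies to $v$. Together with \eqref{vi}, this shows that the left-hand side of \eqref{key} is at least $\mu d^2$. Hence
\begin{equation}\label{d}
d\le\frac{2L}{\mu}\,\kappa<r.
\end{equation}
A local minimizer of $(\mathbf{P}_\kappa)$ that lies in $B$ is a local minimizer on $B$, so \eqref{rate} is proved.

Finally, $B$ is weakly sequentially compact, and $\J_\kappa$ is the sum of the weakly sequentially continuous functional $F$ and a continuous convex functional. Therefore $\J_\kappa$ attains its minimum on $B$. By \eqref{d}, a minimizer lies at distance less than $r$ from $\ub$, so it is a local minimizer of $(\mathbf{P}_\kappa)$.
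\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 6.3]{Giang}, where the hypothesis $(\mathbf{SSC})$ is among the optimality conditions recalled before the statement and enters through \cite[Lemma 6.1]{Giang}. Indeed, Theorem \ref{main} produces a family of local minimizers satisfying \eqref{rate} for all $0<\kappa<\varepsilon$. Any other family of local minimizers converging to $\ub$ eventually lies in $B$, and so satisfies \eqref{rate} for all small $\kappa$. This is the Lipschitz estimate for $j_1$ and $j_3$. It implies the H\"older estimate for $j_2$, because $\kappa\le\varepsilon^{1/3}\kappa^{2/3}$. Our constants are independent of $\ub$ once $\mu$ and $\eta$ are fixed. We do not claim independence of $\mu$; the explicit constants obtained in \cite{Giang} depend on $\mu$ as well.
\end{remark}

\begin{remark}
The exponent in \eqref{rate} cannot be improved when $\ub\ne0$ and $\J'(\ub)=0$. Since $0\in\Uad$, we may compare $\ub_\kappa$ with $(1-s)\ub_\kappa$ and let $s\to0^+$. With \eqref{r}, this gives
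\[
\kappa j(\ub_\kappa)\le-\J'(\ub_\kappa)\ub_\kappa\le\bigl(\mu+\|\J''(\ub)\|_{\op}\bigr)\|\ub_\kappa-\ub\|_Q\,\|\ub_\kappa\|_Q.
\]
As $j(\ub_\kappa)\to j(\ub)>0$, it follows that $\liminf_{\kappa\to0}\|\ub_\kappa-\ub\|_Q/\kappa>0$.
\end{remark}

\end{document}
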